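\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\mech}{$\mathcal{LP}$-$\mathcal{SL}$}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}

\title{A Truthful Polynomial-Time Mechanism for Rights-Respecting Social Laws, and a Safety Dichotomy under Unique Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which social laws can be bought from strategic agents in polynomial time. Wu, Huang and Wang gave a profit-optimal auction whose allocation is $\mathrm{FP}^{\mathrm{NP}}$-complete, and left approximate mechanisms open. We consider systems in which every agent has, at every state, an action that cannot be forbidden, and objectives that require all runs to satisfy an $\omega$-regular property. A mechanism has \emph{markup} $\alpha$ if it earns at least the optimal profit of a designer whose payments count $\alpha$ times. For $k$ agents we give a mechanism with markup $k$ for invariants, $O(k)$ for each fixed safety property, and $O(k\log N\log\log N)$ for each fixed $\omega$-regular property, where $N$ is the size of the system. It is individually rational and truthful in expectation, and it runs in polynomial time for finitely supported priors. For fixed $k$ it can be made deterministic. Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, we prove that $k$ is exactly the best markup for invariants with $k\ge2$ agents, and that an $\omega$-regular property admits a constant markup if and only if it is a safety property. The threshold $k$ is twice the known threshold for one-shot games.
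\end{abstract}

\section{Introduction}

A social law coordinates a multi-agent system by forbidding some of the agents' actions~\cite{ST}. Restrictions are costly, and usually only the agents know their costs. Wu, Huang and Wang~\cite{WHW} therefore let the designer buy restrictions in a multi-unit procurement auction. The designer values a law by the formulas of Alternating-time Temporal Logic (ATL) that it makes true. Their mechanism is truthful and maximizes expected profit, but its allocation problem is $\mathrm{FP}^{\mathrm{NP}}$-complete. They name approximate mechanisms for large systems as a direction for future work.

We take up that question. Our setting has three features.
\begin{itemize}
\item[1)] \emph{Rights.} At every state, every agent has at least one inalienable action, such as waiting. We do not assume that this action is safe.
\item[2)] \emph{Linear-time features.} Each feature asks that all runs of the regulated system satisfy an $\omega$-regular property.
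\item[3)] \emph{Markup.} Profit is a difference of value and payment, and we show that approximating it within a constant factor is hard. We therefore put the approximation on the payment. Markup $\alpha$ means that whenever some Bayesian incentive compatible, individually rational mechanism obtains expected value $V$ for expected payment $P$, ours has expected profit at least $V-\alpha P$.
\end{itemize}

We prove the following results. All running times refer to finitely supported priors, and all lower bounds for mechanisms assume $\mathrm{NP}\ne\mathrm{RP}$.
\begin{itemize}
\item[1)] We give a polynomial-time mechanism, \mech, that is truthful in expectation and individually rational. Suppose that at most $\kappa$ agents can be restricted at any one state. Then its markup is $\kappa$ for any number of invariants, $O(\kappa)$ for a fixed safety property, and $O(\kappa\log N\log\log N)$ for a fixed $\omega$-regular property. For a fixed number of agents, a deterministic truthful mechanism has the same markups (Theorems~\ref{thm-mech} and~\ref{thm-time}).

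\item[2)] Under the Unique Games Conjecture (UGC), the best markup for invariants with $k\ge2$ agents is \emph{exactly} $k$ (Theorem~\ref{thm-k}). This is the main technical result. It holds even when costs are public, so truthfulness does not worsen the factor. In one-shot games the threshold is $k/2$, and the two-agent case can be solved exactly. Letting the system run for many steps doubles the threshold.

\item[3)] Under UGC, an $\omega$-regular property admits a constant markup for a fixed number of agents \emph{if and only if it is a safety property} (Theorem~\ref{thm-dich}).

\item[4)] The restrictions of our setting cannot simply be dropped. If there are no rights, if the designer must also find a strategy for a coalition, or if path quantifiers are nested, then some fixed objective does not admit markup $2^{\log^{1-\varepsilon}N}$ (Theorem~\ref{thm-limits}). This does not need UGC.
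\end{itemize}

After reviewing earlier work, we define the model and present the mechanism. We then turn to its running time and to the lower bounds. Examples and all proofs are in the appendix.

\section{Related Work}

Social laws are due to Shoham and Tennenholtz~\cite{ST}. They were formulated in ATL by van der Hoek, Roberts and Wooldridge~\cite{HRW}, and \AA gotnes and Wooldridge~\cite{AW} added costs and weighted features. We keep the cost model and the profit objective of~\cite{WHW}, but we do not use its integer program. Its constraints for ``until'' express only a fixed-point equation. On a single state with a self-loop, where $\psi$ holds and $\chi$ fails, they allow the variable of $\co{}\psi\,\mathcal U\chi$ to equal $1$. Our linear program constrains cycles explicitly.

The closest work on approximation is that of Shi and Naumov~\cite{SN}. They approximate minimum laws in one-shot games within a factor $k$ through hypergraph vertex cover, without private costs. When each ban concerns one agent, as it does here, the one-shot problem is vertex cover in $k$-partite $k$-uniform hypergraphs. Lov\'asz~\cite{Lov} obtained the factor $k/2$ for that problem, and Guruswami, Sachdeva and Saket~\cite{GSS} showed that it is optimal under UGC. For systems in which single transitions are disabled, Kumar and Garg~\cite{KG} computed optimal supervisors by minimum cut. Amarilli et al.~\cite{AGMM} study the exact complexity of deleting edges to destroy all paths in a regular language. In a concurrent game, one ban removes many transitions, and one transition can be removed by any of several agents.

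Our mechanism is assembled from established tools. These are virtual costs~\cite{Mye,AT,Elk}, the rounding of feedback sets~\cite{ENSS}, convex decomposition~\cite{CV}, and optimization over a fixed range~\cite{NR}. Obtaining truthfulness by scaling a fractional optimum is the idea of Lavi and Swamy~\cite{LS}. Guarantees that weight value and cost differently also appear in submodular procurement~\cite{Deng}.

The proof of Theorem~\ref{thm-k} composes an integrality gap with a unique game, in the manner of~\cite{KMTV,Sve,Lee}. It uses the Russo--Friedgut argument of Dinur and Safra~\cite{DS05}. Its new ingredient is a counter game that forces a law to overpay at many scales at once.

\section{Preliminaries}

\subsection{Social laws that respect rights}

\noindent\textbf{Structures:} A concurrent game structure $S$ has agents $Ag=\{1,\dots,k\}$, a finite state set $Q$, an initial state $q_s$, and a labeling $\pi:Q\to2^\Pi$. At state $q$, agent $i$ has a nonempty finite action set $Act_i(q)$. A joint action $\vec a$ leads to the state $\delta(q,\vec a)$, and $\delta$ is given as a table. A \emph{run} is an infinite sequence of consecutive transitions $(q,\vec a)$ starting at $q_s$.

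\smallskip
\noindent\textbf{Rights and laws:} A structure \emph{with rights} also specifies a nonempty set of \emph{inalienable} actions in every $Act_i(q)$. Let $\mathcal C_i$ be the set of agent $i$'s other actions, each tagged with its state and its agent, and let $\mathcal C=\bigcup_i\mathcal C_i$. We call these actions \emph{alienable}. A \emph{law} is a set $\eta\subseteq\mathcal C$ of forbidden actions. We write $S\dagger\eta$ for the structure with these actions removed, and $R_i(\eta)=|\eta\cap\mathcal C_i|$.

The \emph{concurrency} $\kappa\le k$ is the largest number of agents that have an alienable action at one state. We assume $\kappa\ge1$. In the model of~\cite{WHW}, which we call the model \emph{without rights}, a law may forbid any proper subset of each $Act_i(q)$.

\subsection{Linear-time features}

A feature set is $\mathcal F=\{(\varphi_j,c_j)\}_j$ with rational values $c_j\ge0$. The value $v(\eta)$ is the sum of the $c_j$ for which no run of $S\dagger\eta$ violates $\varphi_j$. We allow three kinds of features.
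\begin{itemize}
\item An \emph{invariant} $\co{}\Box\psi$, with $\psi$ propositional, is violated by a run that visits a state where $\psi$ fails.
\item A \emph{safety feature} is given by a nondeterministic finite automaton that reads transitions. A run violates it if the automaton accepts a prefix of the run.
\item An \emph{$\omega$-regular feature} is given by a nondeterministic B\"uchi automaton that reads transitions. A run violates it if the automaton accepts the run.
\end{itemize}
We call these automata \emph{monitors}. Let $m$ be their total number of states, where an invariant counts as one state. Let $N$ be the total size of $S$ and the monitors. Forbidding more actions removes runs, so $v$ is nondecreasing in $\eta$. Example~\ref{ex-plan} shows how to express the ability of a coalition whose strategy is named in advance.

\section{Mechanism Design}

\subsection{Auctions and markup}

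Agent $i$ has a private unit cost $x_i\ge0$. If it is paid $P_i$ and the law is $\eta$, its utility is $P_i-x_iR_i(\eta)$. The costs are independent. Each prior either has finite support or, as in~\cite{WHW}, is regular with a density on an interval. Let $\omega_i$ be the largest point of the support, and let $\lceil t\rceil_i$ be the least point of the support that is at least $t$.

A mechanism maps bids from the supports to a law and payments, possibly at random. We write BIC for Bayesian incentive compatibility and IR for interim individual rationality. A mechanism is \emph{truthful in expectation} if, for all bids of the others, a truthful bid maximizes an agent's expected utility over the mechanism's coins. It is \emph{ex-post IR} if a truthful agent never has negative utility.

\begin{thm}[\cite{Mye,AT}; see \cite{Elk} for finite supports]\label{thm-mye}
Each prior has a nonnegative, nondecreasing (ironed) virtual cost $\lambda_i$ with the following properties.
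\begin{itemize}
\item[1)] Every BIC and IR mechanism satisfies $\E[P_i]\ge\E[\lambda_i(x_i)R_i(\eta)]$.
\item[2)] Let $\bar R_i(x)$ be the expectation of $R_i(\eta)$ on bids $x$. Suppose that it depends on $x$ only through the virtual costs and is nonincreasing in $x_i$. Then the payments
\begin{equation}\label{eq-pay}
P_i=x_iR_i(\eta)+\int_{x_i}^{\omega_i}\bar R_i(\lceil t\rceil_i,x_{-i})\,dt
\end{equation}
make the mechanism truthful in expectation and ex-post IR, and give equality in 1).
\end{itemize}
For a regular density, $\lambda_i(t)=t+F_i(t)/f_i(t)$. For a finite support, $\lambda_i$ is computable in polynomial time.
\end{thm}

\noindent\textbf{Markup:} For $\alpha\ge1$, let
\[
\OPT_\alpha=\sup\ \E\Big[v(\eta)-\alpha\sum_iP_i\Big],
\]
where the supremum is over all BIC and IR mechanisms, with no limit on computation. A mechanism has \emph{markup} $\alpha$ if its expected profit $\E[v(\eta)-\sum_iP_i]$ is at least $\OPT_\alpha$. Markup $1$ is profit-optimality.

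\subsection{A truthful mechanism from a linear program}

\noindent\textbf{Witnesses:} For each feature $j$, let $G_j$ be the product of $S$ and its monitor. Its nodes are pairs of a state and a monitor state. It has one edge for each joint action and each matching move of the monitor. Its \emph{root} is the pair of initial states, and its \emph{alarm nodes} are those with an accepting monitor state. For an invariant, $G_j$ is the transition graph of $S$, and the alarm nodes are the violating states.

For an invariant or a safety feature, a \emph{witness} is a simple path from the root to an alarm node. For an $\omega$-regular feature, it is such a path followed by a simple cycle through that node.

\smallskip
\noindent\textbf{The relaxation:} For $y\in[0,1]^{\mathcal C}$ and an edge $e$, let $y(e)$ be the sum of $y_a$ over the alienable components $a$ of its joint action. Let $\mathcal P$ be the polytope of all $(y,z)\in[0,1]^{\mathcal C}\times[0,1]^{\mathcal F}$ such that
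\begin{equation}\label{eq-wit}
\sum_{e\in w}y(e)\ge z_j\qquad\text{for every feature $j$ and every witness $w$ in $G_j$},
\end{equation}
where edges are counted with multiplicity. With $Y_i=\sum_{a\in\mathcal C_i}y_a$, define
\begin{equation}\label{eq-lp}
\LP_\alpha(x)=\max_{(y,z)\in\mathcal P}\ \sum_jc_jz_j-\alpha\sum_i\lambda_i(x_i)Y_i .
\end{equation}

\begin{lm}\label{lm-relax}
$\OPT_\alpha\le\E[\LP_\alpha(x)]$.
\end{lm}

\begin{lm}[Rounding Lemma]\label{lm-round}
Let
\[
\alpha=\begin{cases}
\kappa&\text{if all features are invariants},\\
\kappa m&\text{otherwise, if all are invariants or safety features},\\
O(\kappa m\log N\log\log N)&\text{otherwise},
\end{cases}
\]
where the last value is an integer determined by $\kappa$, $m$ and $N$. For every $(y,z)\in\mathcal P$ there is a lottery $\mathcal D$ over polynomially many laws such that
\[
\Pr[a\in\eta]\le\alpha y_a\ \text{ for all }a\in\mathcal C,
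\qquad
\Pr[\varphi_j\text{ holds in }S\dagger\eta]\ge z_j\ \text{ for all }j .
\]
For rational $(y,z)$ the lottery can be listed in polynomial time.
\end{lm}

The quantity that $\mathcal D$ buys from an agent need not be monotone in its bid. We restore monotonicity by buying extra restrictions. This never lowers the value, and rights ensure that it never leaves an agent without an action.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Mechanism \mech.} The input is $S$, $\mathcal F$, the priors and the bids $x$. Take $\alpha$ from Lemma~\ref{lm-round}.
\begin{enumerate}
\item Find the lexicographically first optimal solution $(y,z)$ of (\ref{eq-lp}). Set $\bar R_i(x)=\min\{\alpha Y_i,|\mathcal C_i|\}$.
\item Compute $\mathcal D$ and the means $E_i=\E_{\mathcal D}[R_i(\eta)]$. Draw $\eta$ from $\mathcal D$.
\item For each $i$ with $E_i<|\mathcal C_i|$, independently add all of $\mathcal C_i$ to $\eta$ with probability $(\bar R_i(x)-E_i)/(|\mathcal C_i|-E_i)$.
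\item Implement $\eta$ and pay according to (\ref{eq-pay}).
\end{enumerate}}}
\end{center}

\begin{thm}\label{thm-mech}
For structures with rights and linear-time features, \mech\ is truthful in expectation and ex-post IR, and it has the markup $\alpha$ of Lemma~\ref{lm-round}. In particular, it is profit-optimal when $\kappa=1$ and all features are invariants.
\end{thm}

\section{Computation}

From now on, priors are finite lists of rational costs and probabilities.

\subsection{Computing the mechanism}

\begin{thm}\label{thm-time}
For structures with rights and linear-time features, \mech\ runs in time polynomial in the size of the structure, the monitors, the values and the priors. For each fixed number of agents, the same markup is achieved in polynomial time by a deterministic, dominant-strategy truthful, ex-post IR mechanism.
\end{thm}

\subsection{The exact threshold for invariants}

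For a single objective, let $\opt(S)$ be the least size of a law that meets it. A hardness gap for $\opt$ limits all mechanisms, whether or not they are truthful.

\begin{lm}\label{lm-transfer}
Fix a rational $c>1$. Suppose that, given $S$ and positive rationals $K$ and $\alpha\ge1$, it is NP-hard to distinguish $\opt(S)\le K$ from $\opt(S)\ge c\alpha K$. Suppose also that on these instances one can check in polynomial time whether a law meets the objective. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time IR mechanism always earns a fixed positive fraction of $\OPT_\alpha$, even if every unit cost is known to be $1$.
\end{lm}

A \emph{skeleton} is a structure with two distinguished absorbing states, $\good$ and $\bad$, each with a single joint action. We also write $\bad$ for a proposition that holds only at that state.

\begin{thm}\label{thm-k}
Assume UGC, and fix $k\ge2$ and $\varepsilon>0$. Given a $k$-agent skeleton $S$ with rights and a number $K>0$, it is NP-hard to distinguish $\opt(S)\le K$ from $\opt(S)\ge(k-\varepsilon)K$ for the objective $\co{}\Box\neg\bad$. Hence, if $\mathrm{NP}\ne\mathrm{RP}$, the best markup of a polynomial-time IR mechanism for invariants on $k$-agent structures with rights is exactly $k$.
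\end{thm}

By Lemma~\ref{lm-transfer}, the same assumptions rule out any constant fraction of the optimal profit. Example~\ref{ex-counter} explains where the factor $k$ comes from.

The threshold also holds for a natural class of systems in the model of~\cite{WHW}. Call an action \emph{halting} if every joint action containing it leads to an absorbing state that satisfies all the invariants.

\begin{cor}\label{cor-halt}
In the model without rights, consider invariant features on $k$-agent structures in which every agent has a halting action at every state. For fixed $k\ge2$, a deterministic truthful IR mechanism achieves markup $k$ in polynomial time. Under UGC and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time IR mechanism achieves a smaller markup.
\end{cor}

\subsection{A dichotomy and its limits}

For an $\omega$-regular language $L\subseteq(2^\Pi)^\omega$, the objective $\co{A}L$ says that coalition $A$ can force the sequence of state labels to lie in $L$. Thus $\co{}L$ says that all runs satisfy $L$. The language $L$ is a \emph{safety property} if every word outside $L$ has a finite prefix with no extension in $L$~\cite{AS}. We call $L$ \emph{unbounded} if there is no $n$ such that membership depends only on the first $n$ letters.

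\begin{thm}[Safety Dichotomy]\label{thm-dich}
Fix an $\omega$-regular language $L$ and the number $k$ of agents. Consider the objective $\co{}L$ on structures with rights.
\begin{itemize}
\item[1)] If $L$ is a safety property, markup $O(k)$ is achievable. If $L$ is also unbounded and $k\ge2$, no markup below $k$ is achievable.
\item[2)] If $L$ is not a safety property, markup $O(k\log N\log\log N)$ is achievable. No constant markup is achievable, even for $k=1$.
\end{itemize}
The upper bounds are attained by deterministic, truthful, IR, polynomial-time mechanisms, and their constants depend only on $L$. The lower bounds apply to all polynomial-time IR mechanisms, assuming UGC and $\mathrm{NP}\ne\mathrm{RP}$.
\end{thm}

The lower bound in 2) uses UGC only through the hardness of directed feedback vertex set~\cite{Sve}. A recent preprint~\cite{OAI} reports NP-hardness of that problem within every constant factor, which would remove UGC from 2).

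\begin{thm}\label{thm-limits}
Fix $0<\varepsilon<1$ and an unbounded $\omega$-regular language $L$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time IR mechanism has markup $2^{\log^{1-\varepsilon}N}$ for any of the following:
\begin{itemize}
\item[1)] the objective $\co{}L$ with one agent, without rights;
\item[2)] the objective $\co{A}L$ with rights, where $\emptyset\ne A\ne Ag$;
\item[3)] the objective $\co{}\Diamond\co{}\!\bigcirc\!\co{}\!\bigcirc p$ with one agent, with rights.
\end{itemize}
\end{thm}

\section{Conclusion}

Once every agent is guaranteed an action, one linear program gives truthful polynomial-time auctions for all $\omega$-regular features. Under UGC and $\mathrm{NP}\ne\mathrm{RP}$, its markup is the best possible for invariants, and constant markups exist exactly for safety properties.

Some gaps remain. For unbounded safety properties other than invariants, we place the best constant only between $k$ and $km$. For non-safety properties, an asymptotic improvement of our bound would also improve the approximation of directed feedback vertex set. We have not classified all nested ATL formulas, and we have not treated a separate private cost for each action.

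\appendix
\section{Examples}

\begin{ex}[Abilities with named strategies]\label{ex-plan}
Suppose the designer names a memoryless strategy for a coalition $A$ and makes its actions inalienable. Consider the requirement that, from every reachable $p$-state, all continuations in which $A$ follows this strategy satisfy an $\omega$-regular property $\psi$. This is a linear-time feature. Its monitor guesses a visit to a $p$-state, and then checks that $A$ follows the strategy and that $\psi$ fails. The feature implies $\co{}\Box(p\to\co{A}\psi)$.

Each of the eleven features in the shared-storage example of~\cite{WHW} is an invariant or has this shape. Our guarantee then compares against laws valued with the same named strategies.
\end{ex}

\begin{ex}[The counter game]\label{ex-counter}
This example is intuition for Theorem~\ref{thm-k} and is not used in its proof. At each step, each of $k$ agents adds a number from $\{0,\dots,T\}$ to a counter, which must not reach $D\gg T$. Forbidding the number $h\ge1$ at one counter value costs about $1/h^2$.

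Suppose a law allows exactly the counter values below $r$, where $r>T$. At the value $r-s$, the largest permitted numbers $h_i$ must sum to less than $s$. This costs about $\sum_i1/(h_i+1)\ge k^2/(s+k-1)$. Summing over $s\le T$ gives about $k^2\ln T$. In contrast, the fractional law $y_h=h/D$ gives every overflowing run length at least $1$, and it costs only about $k\ln T$. The reduction turns this fractional law into a real one when a unique game has a good labeling.
\end{ex}

\section{Omitted Proofs}

\subsection{The mechanism}

\begin{proof}[Proof of Lemma~\ref{lm-relax}]
Because of rights, every finite path of $S\dagger\eta$ extends to a run. So $\varphi_j$ holds in $S\dagger\eta$ exactly when every witness in $G_j$ uses a forbidden action. Hence the indicator vectors of $\eta$ and of the features it satisfies form a point of $\mathcal P$, and
\begin{equation}\label{eq-point}
v(\eta)-\alpha\sum_i\lambda_i(x_i)R_i(\eta)\le\LP_\alpha(x)\qquad\text{for all }\eta\text{ and }x.
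\end{equation}
Take expectations under any BIC and IR mechanism and apply Theorem~\ref{thm-mye}(1).
\end{proof}

For the Rounding Lemma we need two known results. Take a digraph with at most $n$ nodes, nonnegative edge costs and a node set $X$. Even et al.~\cite{ENSS} find, in polynomial time, an edge set that meets every cycle through $X$ and costs at most $\gamma=O(\log n\log\log n)$ times the fractional optimum. Carr and Vempala~\cite{CV} turn such an algorithm into a convex decomposition. Together they give the following.
\begin{itemize}
\item[$(*)$] Suppose that nonnegative edge lengths $\ell$ give every cycle through $X$ length at least $1$. Then one can list, in polynomial time, a lottery over edge sets that meet all these cycles, in which each edge $e$ appears with probability at most $\gamma\ell(e)$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lm-round}]
\emph{Removing concurrency.} We turn $G_j$ into a digraph $\hat G_j$ with edge lengths. For each edge $e$ with $y(e)>0$, let $a(e)$ be an alienable component of its joint action with the largest $y_a$, breaking ties by agent index. Then $y(e)\le\kappa y_{a(e)}$.

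For each node $u$ and each alienable action $a$ at its state, add a node $(u,a)$ and an edge $u\to(u,a)$ of length $\kappa y_a$. Call this edge a \emph{gate} of $a$. Reroute each edge $e$ out of $u$ with $y(e)>0$ so that it starts at $(u,a(e))$. All edges other than gates get length $0$.

Walks in $G_j$ correspond to walks in $\hat G_j$ between the same nodes, and the length of the latter is at least $\sum_ey(e)$. Given a set of removed gates, we forbid every action that has a removed gate. A walk of $G_j$ that survives this law then corresponds to a walk of $\hat G_j$ that avoids the removed gates. Each action has at most $m_j$ gates, where $m_j$ is the number of monitor states of feature $j$.

Let $d$ be the distance from the root in $\hat G_j$. For $r\ge0$, let $C(r)$ be the set of edges $u\to u'$ with $d(u)\le r<d(u')$. This set contains only gates. After its removal, every reachable node has $d\le r$. The set of $r$ for which a gate lies in $C(r)$ has measure at most the length of the gate.

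\emph{Invariants and safety features.} By (\ref{eq-wit}), every alarm node has $d\ge z_j$. Remove $C(r)$ for $r$ uniform in $[0,1)$. The feature holds whenever $r<z_j$, and action $a$ is forbidden with probability at most $m_j\kappa y_a$.

\emph{$\omega$-regular features.} If $z_j=0$, remove nothing. Otherwise let $X$ be the set of alarm nodes with $d<z_j/2$. By (\ref{eq-wit}), every cycle through $X$ has length at least $z_j/2$. Apply $(*)$ with all lengths multiplied by $2/z_j$, and let $B$ be the resulting random edge set. It contains only gates, since the other edges have length $0$.

With probability $z_j$, remove $B\cup C(r)$ for $r$ uniform in $[0,z_j/2)$. Otherwise remove nothing. In the first case, the alarm nodes outside $X$ become unreachable and those in $X$ lie on no remaining cycle, so the feature holds. A gate of length $\ell$ is removed with probability at most
\[
z_j\Big(\frac{2\gamma\ell}{z_j}+\frac{2\ell}{z_j}\Big)=(2\gamma+2)\ell .
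\]
So $a$ is forbidden with probability at most $(2\gamma+2)m_j\kappa y_a$. The graph $\hat G_j$ has polynomially many nodes in $N$, so we may fix an integer $\gamma=O(\log N\log\log N)$ that does not depend on $y$.

\emph{Combining the features.} Each of these lotteries has polynomial support. Write all of them as step functions of a single uniform variable in $[0,1)$, and take the union of the laws. The support remains polynomial. A feature that holds under its own law also holds under the union. A union bound gives the second and third values of $\alpha$. If all features are invariants, they have the same graph $\hat G_j$ and the same cut $C(r)$, which gives $\alpha=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-mech}]
By Lemma~\ref{lm-round}, $E_i\le\alpha Y_i$, and clearly $E_i\le|\mathcal C_i|$. So step 3 is well defined, and it makes the expected number of restrictions on agent $i$ exactly $\bar R_i(x)$. This number depends only on the virtual costs.

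Fix the other bids. Let agent $i$'s virtual costs $\lambda<\lambda'$ lead to optimal solutions with totals $Y_i$ and $Y_i'$. Neither $\mathcal P$ nor $\alpha$ depends on the bids. Adding the two optimality inequalities therefore gives $\alpha(\lambda'-\lambda)(Y_i-Y_i')\ge0$. Hence $\bar R_i$ is nonincreasing in $x_i$, and Theorem~\ref{thm-mye}(2) gives truthfulness in expectation and ex-post IR.

Step 3 does not lower the value. So the expected profit is at least
\[
\E\Big[\sum_jc_jz_j-\sum_i\lambda_i(x_i)\bar R_i(x)\Big]
\ge\E\Big[\sum_jc_jz_j-\alpha\sum_i\lambda_i(x_i)Y_i\Big]
=\E[\LP_\alpha(x)],
\]
which is at least $\OPT_\alpha$ by Lemma~\ref{lm-relax}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-time}]
To separate the constraints (\ref{eq-wit}), compute a shortest path to each alarm node and, where needed, a shortest cycle through it. The coefficients are polynomially bounded integers, so the ellipsoid method finds the lexicographically first optimum in polynomial time. Lemma~\ref{lm-round} handles step 2. The integral in (\ref{eq-pay}) is a finite sum that needs one linear program for each support point.

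If $k$ is fixed, there are polynomially many bid profiles. Before reading the bids, compute the lottery $\mathcal D$ for every profile, and let $\mathcal H$ be the union of their supports. The value of each law in $\mathcal H$ is found by reachability and cycle tests in the graphs $G_j$.

On bids $x$, choose the first law in $\mathcal H$ that maximizes $v(\eta)-\sum_i\lambda_i(x_i)R_i(\eta)$, and pay by (\ref{eq-pay}). The exchange argument in the previous proof shows that this rule is monotone, so Theorem~\ref{thm-mye}(2) applies. The maximum is at least the mean under the lottery for $x$, and that mean is at least $\LP_\alpha(x)$. Lemma~\ref{lm-relax} gives the markup.
\end{proof}

\subsection{The threshold for invariants}

\begin{proof}[Proof of Lemma~\ref{lm-transfer}]
Set all unit costs to $1$, and give the objective the value $V=c\alpha K$. Suppose a mechanism earns at least $b\cdot\OPT_\alpha$ for a fixed $b>0$.

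If $\opt(S)\le K$, buying an optimal law at cost shows that $\OPT_\alpha\ge V-\alpha K=(1-1/c)V$. By IR, the expected payment is at least $\E|\eta|$. Hence $\E[v(\eta)-|\eta|]\ge b(1-1/c)V$. The quantity $v(\eta)-|\eta|$ is at most $V$, and it is positive only if $\eta$ meets the objective and $|\eta|<V$. So the mechanism outputs such a law with probability at least $b(1-1/c)$.

If $\opt(S)\ge V$, no such law exists. Running the mechanism and checking its output is therefore a test with one-sided error, which gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\noindent\textbf{Weights.} In the reductions we give actions positive weights, and the \emph{cost} of a law is its total weight. An action of integer weight $w$ stands for $w$ identical copies. Forbidding only some of the copies has no effect, so the least cost equals $\opt$ of the structure with copies.

\smallskip
\noindent\textbf{Unique games.} A unique game is a bipartite graph $(U,V,E)$ with a permutation $\sigma_e$ of $[n]$ on each edge. A labeling $\ell:U\cup V\to[n]$ satisfies the edge $e=(u,v)$ if $\sigma_e(\ell(u))=\ell(v)$. We use the following equivalent form of UGC~\cite{KR}. For every $\zeta>0$ there is an $n$ such that, for games in which all vertices of $U$ have the same degree, it is NP-hard to distinguish two cases.
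\begin{itemize}
\item[] \emph{Yes:} for some $U'\subseteq U$ with $|U'|\ge(1-\zeta)|U|$, one labeling satisfies all edges at $U'$.
\item[] \emph{No:} every labeling satisfies at most a $\zeta$ fraction of the edges.
\end{itemize}

\noindent\textbf{Biased measures.} Let $\mu_p$ be the distribution on subsets of $[n]$ that includes each element independently with probability $p$. For $0<p<1$, the Fourier coefficients $\hat g(I)$ of a function $g$ refer to the orthonormal basis
\[
\chi_I(X)=\prod_{j\in I}\frac{\mathbf 1[j\in X]-p}{\sqrt{p(1-p)}} .
\]
The total influence of a family $\mathcal A\subseteq2^{[n]}$ is the expected number of elements whose flip changes membership in $\mathcal A$. If $\mathcal A$ is upward closed, Russo's formula says that its total influence under $\mu_s$ equals $\frac{d}{ds}\mu_s(\mathcal A)$. Friedgut's theorem~\cite{Fri} says that a family of total influence at most $M$ agrees, outside a set of measure at most $\nu$, with a family that depends on at most $t$ elements. Here $t$ depends only on $M$, $\nu$ and a compact subinterval of $(0,1)$ containing $s$. See~\cite{DS05} for both facts.

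\begin{lm}\label{lm-boost}
For $0<p<p'<1$ and $0<\xi<1$ there are $t$ and $\tau>0$, independent of $n$, with the following property. Let $\mathcal A\subseteq2^{[n]}$ be upward closed with $\mu_p(\mathcal A)\ge\xi$. Let $g:2^{[n]}\to[0,1]$ vanish on $\mathcal A$ and have mean at least $\xi$ under $\mu_{p'}$. Then, with respect to $\mu_{p'}$, some $I$ with $1\le|I|\le t$ has $|\hat g(I)|\ge\tau$.
\end{lm}

\begin{proof}
By Russo's formula and the mean value theorem, $\mathcal A$ has total influence at most $1/(p'-p)$ under $\mu_s$ for some $s\in[p,p']$. Friedgut's theorem gives a set $J$ with $|J|\le t$ and a family $\mathcal A'$ that depends only on $J$, with $\mu_s(\mathcal A\triangle\mathcal A')\le\xi^2/4$. Then $\mu_s(\mathcal A')\ge\xi/2$, and so $\mu_s(\mathcal A\mid\mathcal A')\ge1-\xi/2$.

Hence $\mu_s(\mathcal A\mid X\cap J=J_0)\ge1-\xi/2$ for some $J_0\subseteq J$. Since $\mathcal A$ is upward closed, this remains true when we replace $J_0$ by $J$ and $s$ by $p'$. Under $\mu_{p'}$ we obtain
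\[
\frac\xi2\ \ge\ \E[g(X)\mid J\subseteq X]=\sum_{I\subseteq J}\hat g(I)\Big(\frac{1-p'}{p'}\Big)^{|I|/2}.
\]
The term $I=\emptyset$ is at least $\xi$. So some nonempty $I\subseteq J$ has $|\hat g(I)|\ge\xi\,(p')^{t/2}\,2^{-t-1}=:\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-k}]
\textbf{Constants.} Write $H_j=1+\frac12+\dots+\frac1j$. Choose $\beta\in(0,1/4)$ and an integer $T>k$ so that, with $H=H_T$,
\begin{equation}\label{eq-const}
(1-4\beta)\,k^2(H-H_k)\ \ge\ (k-\varepsilon)(kH+1).
\end{equation}
This is possible because $H_T\to\infty$. Put $\xi=\beta^{k+1}$ and $W=2k^2H$, and define
\[
w(0)=W,\qquad w(h)=\frac1{h(h+1)}\quad(1\le h<T),\qquad w(T)=\frac1T .
\]
Then
\begin{equation}\label{eq-w}
\sum_{h=j}^Tw(h)=\frac1j\quad(1\le j\le T),\qquad\qquad\sum_{h=1}^Th\,w(h)=H .
\end{equation}

Let $F=k(W+1)$. Choose a rational $\theta\in(0,1)$ so close to $1$ that, with $p_d=\theta^{d+1}$, we have $F(1-p_T)\le1/3$. Then choose $D>T$ with $Fp_D\le1/3$. Take $t$ and $\tau$ that work in Lemma~\ref{lm-boost} for $\xi$ and for all pairs $(p,p')=(p_{d+1},p_d)$ with $0\le d\le D$. Finally choose $\zeta>0$ with
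\begin{equation}\label{eq-zeta}
F(D+1)\zeta\le\frac13
\qquad\text{and}\qquad
\zeta\le\frac{\beta\tau^3}{8t(D+1)},
\end{equation}
and take a unique game for this $\zeta$. All these numbers, and $n$, depend only on $k$ and $\varepsilon$.

\medskip
\noindent\textbf{The structure.} Besides $q_s$, $\good$ and $\bad$, there are \emph{main states} $(u,d,X)$ and \emph{relay states} $(u,X)$, for $u\in U$, $0\le d\le D$ and $X\subseteq[n]$. We call $d$ the \emph{level} of a main state and $\mu_{p_d}(X)/|U|$ its \emph{mass}. Each level has total mass $1$.
\begin{itemize}
\item At $q_s$, agent $1$ has an inalienable move to every main state of level $T$.

\item At a main state $(u,d,X)$, each agent has an inalienable action \textsf{halt}. It also has an alienable action $(h,Z)$ for every $0\le h\le T$ and every $Z$ in the support of $\mu_{\theta^h}$. For $h=0$ the only such action is $(0,[n])$, which we call \textsf{pass}. The \emph{local weight} of $(h,Z)$ is $w(h)\mu_{\theta^h}(Z)$. Its weight is its local weight times the mass of the state.

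\item If some agent halts, the next state is $\good$. Otherwise let the agents choose $(h_1,Z_1),\dots,(h_k,Z_k)$. If $d=D$, the next state is $\bad$. If $d<D$, it is the relay state $(u,X\cap Z_1\cap\dots\cap Z_k)$.

\item At a relay state $(u,X)$, agent $1$ has an inalienable move to $(u',d',X')$, for every level $d'$, whenever there are edges $e=(u,v)$ and $e'=(u',v)$ with $\sigma_e(X)\subseteq\sigma_{e'}(X')$.
\end{itemize}
At $q_s$ and at relay states, every other agent has a single inalienable action. Multiplying all weights by $|U|$ and by a constant makes them bounded integers. So the structure with copies has polynomial size.

The \emph{local cost} of a law at a main state is the total local weight that it forbids there. To \emph{freeze} a main state is to forbid all its alienable actions. By (\ref{eq-w}), this has local cost $F$.

\medskip
\noindent\textbf{The Yes case.} Let $\ell$ and $U'$ be as promised. Call $(u,d,X)$ or $(u,X)$ \emph{alive} if $u\in U'$ and $\ell(u)\in X$. Freeze the following main states:
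\begin{itemize}
\item all those with $u\notin U'$;
\item those of level $T$ with $\ell(u)\notin X$;
\item the alive ones of level $D$.
\end{itemize}
This costs at most $F\big((D+1)\zeta+(1-p_T)+p_D\big)\le1$. At every other alive main state, forbid the actions $(h,Z)$ with $\ell(u)\notin Z$. The alive states of level $d$ have mass at most $p_d$, and $1-\theta^h\le h(1-\theta)$. By (\ref{eq-w}), these bans cost at most
\[
\sum_{d\ge0}p_d\cdot k\sum_{h=1}^Tw(h)(1-\theta^h)\ \le\ kH(1-\theta)\sum_{d\ge0}\theta^{d+1}\ \le\ kH .
\]

We claim that every reachable main state is alive or frozen, and that every reachable relay state is alive. The successors of $q_s$ are alive or frozen. A frozen state leads only to $\good$. An alive main state that is not frozen leads only to $\good$ and to alive relay states.

Finally, let an alive relay state $(u,X)$ lead to $(u',d',X')$ through the edges $e$ and $e'$. If $u'\notin U'$, the successor is frozen. Otherwise both edges are satisfied, and
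\[
\sigma_{e'}(\ell(u'))=\sigma_e(\ell(u))\in\sigma_e(X)\subseteq\sigma_{e'}(X').
\]
So the successor is alive. This proves the claim. Every reachable state of level $D$ is therefore frozen, and $\bad$ is unreachable. The law costs at most $kH+1$.

\medskip
\noindent\textbf{The No case.} Fix any law under which $\bad$ is unreachable. We draw $v\in V$ as the endpoint of a uniformly random edge. A \emph{random level-$d$ state at $v$} is a state $(u,d,X)$, where $e=(u,v)$ is a uniformly random edge at $v$ and $X\sim\mu_{p_d}$ independently. Let $C_v$ be the sum over $d$ of the expected local cost of this state. Since all vertices of $U$ have the same degree, the cost of the law is $\E_v[C_v]$.

\smallskip
\emph{Step 1: most vertices have no large Fourier coefficient.} Let $f_{u,d}(X)$ be $1$ if $(u,d,X)$ is unreachable, and $0$ otherwise. Put
\[
g_{v,d}(X)=\E_{e=(u,v)}\big[f_{u,d}(\sigma_e^{-1}(X))\big].
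\]
At level $d$ we take Fourier coefficients with respect to $\mu_{p_d}$. Then $\hat g_{v,d}(I)=\E_e[\hat f_{u,d}(\sigma_e^{-1}(I))]$. Call $v$ \emph{marked} if $|\hat g_{v,d}(I)|\ge\tau$ for some $d$ and some $I$ with $1\le|I|\le t$.

Let $\Lambda(u)$ be the union of all sets $I$ with $|I|\le t$ and $|\hat f_{u,d}(I)|\ge\tau/2$ for some $d$. By Parseval's identity, $|\Lambda(u)|\le4t(D+1)/\tau^2$. Label each marked $v$ by an element of its set $I$. Label each $u$ by a random element of $\Lambda(u)$, if there is one. Label all remaining vertices arbitrarily.

All Fourier coefficients here have absolute value at most $1$. So for a marked $v$, at least a $\tau/2$ fraction of its edges have $|\hat f_{u,d}(\sigma_e^{-1}(I))|\ge\tau/2$. Each such edge is satisfied with probability at least $\tau^2/(4t(D+1))$. Therefore
\[
\zeta\ \ge\ \Pr[v\text{ is marked}]\cdot\frac{\tau^3}{8t(D+1)},
\]
and (\ref{eq-zeta}) gives $\Pr[v\text{ is marked}]\le\beta$.

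It remains to prove that every unmarked $v$ satisfies
\begin{equation}\label{eq-cv}
C_v\ \ge\ (1-3\beta)\,k^2(H-H_k).
\end{equation}
Fix an unmarked $v$. We may assume that $C_v\le k^2H=W/2$.

\smallskip
\emph{Step 2: reachability has a threshold level.} Let $\mathcal A$ be the upward closure of
\[
\{\sigma_e(X):\ e=(u,v)\in E\text{ and the relay state }(u,X)\text{ is reachable}\}.
\]
For $d\ge0$ put $a_d=\mu_{p_d}(\mathcal A)$. This sequence is nonincreasing. By the definition of the relay moves, every $g_{v,d}$ vanishes on $\mathcal A$. Since $v$ is unmarked, Lemma~\ref{lm-boost} gives, for $0\le d\le D$,
\begin{equation}\label{eq-01}
a_{d+1}\ge\xi\ \Longrightarrow\ \text{a random level-$d$ state at $v$ is reachable with probability greater than }1-\xi .
\end{equation}

Forbidding \textsf{pass} has local cost $W$, and $C_v\le W/2$. So at each level, with probability at least $1/2$, a random state at $v$ permits all agents to pass.

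All states of level $T$ are reachable, and if all agents pass at $(u,T,X)$, the next state is $(u,X)$. Hence $a_T\ge1/2\ge\xi$. At level $D$, a state that permits all agents to pass must be unreachable. So (\ref{eq-01}) forces $a_{D+1}<\xi$. Let $r$ be the least index with $a_r<\xi$. We have shown that $T<r\le D+1$.

\smallskip
\emph{Step 3: every level just below the threshold is expensive.} Fix $s\in\{2,\dots,T\}$ and let $d=r-s$. Then $1\le d<D$ and $a_{d+1}\ge\xi$, so (\ref{eq-01}) applies.

At a state of level $d$, let $h_i$ be the largest $h$ for which
\[
\mu_{\theta^h}\big(\{Z:\ (h,Z)\text{ is permitted to agent }i\}\big)\ge\beta,
\]
and let $h_i=-1$ if there is no such $h$. Call the state \emph{loose} if it is reachable, every $h_i\ge0$, and $\sum_ih_i\ge s$.

Let $(u,d,X)$ be loose and let $e=(u,v)$ be an edge. Draw $Z_i\sim\mu_{\theta^{h_i}}$ independently. With probability at least $\beta^k$, all the actions $(h_i,Z_i)$ are permitted, and then $\sigma_e(X\cap Z_1\cap\dots\cap Z_k)\in\mathcal A$. The intersection of the $Z_i$ has distribution $\mu_{\theta^{h_1+\dots+h_k}}$, and this parameter is at most $\theta^s$. Since $\mathcal A$ is upward closed,
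\[
\Pr_{Z\sim\mu_{\theta^s}}\big[\sigma_e(X\cap Z)\in\mathcal A\big]\ \ge\ \beta^k .
\]
Now average over a random level-$d$ state at $v$. The set $\sigma_e(X\cap Z)$ then has distribution $\mu_{p_d\theta^s}=\mu_{p_r}$. Thus $\beta^k\Pr[\text{loose}]\le a_r<\beta^{k+1}$, and $\Pr[\text{loose}]<\beta$. By (\ref{eq-01}), the state is reachable and not loose with probability at least $1-\xi-\beta\ge1-2\beta$.

Consider such a state. If some $h_i=-1$, then \textsf{pass} is forbidden to agent $i$, and the local cost is at least $W\ge k^2$. Otherwise $\sum_ih_i\le s-1$, so every $h_i<T$. For each $h>h_i$, more than a $1-\beta$ fraction of the local weight $w(h)$ is forbidden to agent $i$. By (\ref{eq-w}) and the Cauchy--Schwarz inequality, the local cost is at least
\[
(1-\beta)\sum_{i=1}^k\frac1{h_i+1}\ \ge\ (1-\beta)\,\frac{k^2}{s+k-1}.
\]
The last bound holds in both cases. Different values of $s$ give different levels, so
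\[
C_v\ \ge\ (1-2\beta)(1-\beta)\sum_{s=2}^T\frac{k^2}{s+k-1}\ \ge\ (1-3\beta)\,k^2(H-H_k).
\]
This proves (\ref{eq-cv}). By Step 1, the law costs at least $(1-4\beta)k^2(H-H_k)$.

\medskip
\noindent\textbf{Conclusion.} Let $K$ be $kH+1$ times the factor by which the weights were scaled. Then (\ref{eq-const}) gives the stated gap. Since $\varepsilon$ is arbitrary, Lemma~\ref{lm-transfer} excludes every markup below $k$. Theorems~\ref{thm-mech} and~\ref{thm-time} achieve $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-halt}]
Lifting a ban on a halting action only adds transitions to an absorbing state that satisfies all invariants. So it does not lower the value or raise any $R_i$. Declare the halting actions to be the rights. Then (\ref{eq-point}) holds for all laws of the model without rights as well, and the proof of Theorem~\ref{thm-time} gives markup $k$ against that larger class.

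For the lower bound, take the structure from Theorem~\ref{thm-k}. Give every agent a halting action, leading to $\good$, wherever it lacks one. Give each formerly inalienable action other than \textsf{halt} the weight $k^2H$, before scaling. The law from the Yes case is still allowed. In the No case, a law that forbids one of the heavy actions already costs at least $k^2H$. Any other law that avoids $\bad$ respects the original rights once its bans on halting are lifted, so the earlier bound applies.
\end{proof}

\subsection{The dichotomy and its limits}

\begin{lm}\label{lm-words}
Let $L$ be $\omega$-regular. Below, $u$ and $v$ are finite words with $v$ nonempty, and $w^+$ and $w^-$ are ultimately periodic infinite words.
\begin{itemize}
\item[1)] If $L$ is unbounded, there are $u,v,w^+,w^-$ with $uv^jw^+\in L$ and $uv^jw^-\notin L$ for all $j\ge0$. If $L$ is also a safety property, then $uv^\omega\in L$.
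\item[2)] If $L$ is not a safety property, there are $u,v,w^+$ with $uv^jw^+\in L$ for all $j\ge0$ and $uv^\omega\notin L$.
\end{itemize}
\end{lm}

\begin{proof}
The language $L$ has finitely many residuals $u^{-1}L=\{w:uw\in L\}$, and all of them are $\omega$-regular. Every nonempty $\omega$-regular language contains an ultimately periodic word.

1) Call a residual \emph{proper} if neither it nor its complement is empty. Since $L$ is unbounded, arbitrarily long finite words have proper residuals, and so do all their prefixes. Hence two prefixes $u$ and $uv$ have the same proper residual. Choose $w^+$ inside it and $w^-$ outside it. Every prefix of $uv^\omega$ has an extension in $L$, which gives the last claim.

2) The words outside $L$ all of whose prefixes have nonempty residuals form an $\omega$-regular language. It is nonempty because $L$ is not a safety property. Take a word $u_0v_0^\omega$ in it, and choose $a<b$ such that $u_0v_0^a$ and $u_0v_0^b$ have the same residual. Put $u=u_0v_0^a$ and $v=v_0^{b-a}$, and choose $w^+$ in that residual.
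\end{proof}

\noindent\textbf{Labeling a skeleton.} Given such words, we label a skeleton as follows. Put a path spelling $u$ before the initial state. Replace each state other than $\good$ and $\bad$ by a path spelling $v$, whose last state carries the original actions. Replace $\good$ and $\bad$ by lassos spelling $w^+$ and $w^-$. At all other new states, each agent has a single action, which no law can forbid.

The laws and their costs are unchanged, and the size grows by a constant factor. A run spells $uv^jw^+$ if it reaches $\good$, spells $uv^jw^-$ if it reaches $\bad$, and spells $uv^\omega$ otherwise.

\begin{proof}[Proof of Theorem~\ref{thm-dich}]
The complement of $L$ has a fixed B\"uchi automaton. If $L$ is a safety property, the finite words with empty residual form a regular language, which gives a fixed safety monitor. Theorem~\ref{thm-time} gives both upper bounds.

Suppose $L$ is an unbounded safety property. Label the skeletons of Theorem~\ref{thm-k} using Lemma~\ref{lm-words}(1). All runs satisfy $L$ exactly when $\bad$ is unreachable. So the gap $k-\varepsilon$ is preserved, and Lemma~\ref{lm-transfer} applies.

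Suppose $L$ is not a safety property. Under UGC, for every constant $g$ it is NP-hard to distinguish digraphs with a feedback vertex set of size at most $K$ from digraphs in which every such set has size at least $gK$~\cite{Sve}. Given a digraph, build a one-agent skeleton with states $b^{\rm in}$ and $b^{\rm out}$ for each vertex $b$. The inalienable moves go from $q_s$ to every $b^{\rm in}$, from $b^{\rm out}$ to $c^{\rm in}$ for every arc $(b,c)$, and from each of these states to $\good$. The only alienable moves are $b^{\rm in}\to b^{\rm out}$. The state $\bad$ is unused and is omitted.

Label this skeleton using Lemma~\ref{lm-words}(2). All runs satisfy $L$ exactly when all runs reach $\good$, that is, when the forbidden moves form a feedback vertex set. Lemma~\ref{lm-transfer} now excludes every constant markup. For $k>1$, add agents that have a single action everywhere.
\end{proof}

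\begin{proof}[Proof of Theorem~\ref{thm-limits}]
Let $\Phi$ be a monotone formula of size $n$, counting gates, wires and variables. Let $\mu(\Phi)\ge1$ be the least number of true variables in a satisfying assignment. Dinur and Safra~\cite{DS04} show that it is NP-hard to distinguish $\mu(\Phi)\le K$ from $\mu(\Phi)\ge gK$, where $g=2^{\log^{1-\varepsilon/2}n}$. In each case below we build a structure of size polynomial in $n$ with gap at least $g/2$. For large $n$ this exceeds $2\lceil2^{\log^{1-\varepsilon}N}\rceil$. The objectives are easy to check on these structures, so Lemma~\ref{lm-transfer} completes the proof.

For 1) and 2), use a skeleton with one state for each gate and each variable, starting at the output gate. A gate has a move to each of its inputs. A variable has one move to $\good$ and one to $\bad$. Every run reaches $\good$ or $\bad$. After labeling by Lemma~\ref{lm-words}(1), a run therefore satisfies $L$ exactly when it reaches $\good$.

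1) One agent makes all moves. Moves out of AND gates have weight $n^2$, moves to $\bad$ have weight $n$, and all other moves have weight $1$. Given a satisfying assignment, keep a single true input at each true OR gate, and forbid the move to $\bad$ at each true variable. This shows that $\opt\le n+n\mu(\Phi)\le2n\mu(\Phi)$.

Conversely, take a law under which $\bad$ is unreachable. If it forbids a move out of an AND gate, it costs at least $n^2\ge n\mu(\Phi)$. Otherwise every reachable AND gate keeps all its inputs, and every reachable OR gate keeps at least one. The reachable variables then form a satisfying assignment, and each of them costs $n$. So $\opt\ge n\mu(\Phi)$.

2) An agent in $A$ moves at the OR gates, and an agent outside $A$ moves at the AND gates and the variables. Only the moves to $\bad$ are alienable. Call a variable true if its move to $\bad$ is forbidden. By induction over the formula, $A$ can force $\good$ from a gate exactly when the gate is true. So $\opt=\mu(\Phi)$.

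3) Build a two-terminal acyclic digraph from $\Phi$. An occurrence of a variable is a single node. An OR gate joins the digraphs of its inputs in series. An AND gate joins them in parallel between two new nodes. By induction, an assignment satisfies $\Phi$ exactly when every source--sink path contains an occurrence of a true variable. Append a final node with a self-loop after the sink. Call the result the \emph{spine}, and start at its source.

Add a state for each variable, a dummy variable state, a state $\mathsf{off}$, and the absorbing state $\good$. Each occurrence has a move to the state of its variable, and every other spine node has a move to the dummy. Each variable state, including the dummy, has moves to $\good$ and to $\mathsf{off}$. The state $\mathsf{off}$ moves to $\good$. The only alienable moves are those from real variable states to $\mathsf{off}$. The proposition $p$ fails only at $\mathsf{off}$.

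The formula $\co{}\!\bigcirc\!\co{}\!\bigcirc p$ holds at $\good$, and every run that leaves the spine reaches $\good$. On the spine, this formula holds exactly at the occurrences of variables whose move to $\mathsf{off}$ is forbidden. So a law meets the objective exactly when those variables satisfy $\Phi$, and $\opt=\mu(\Phi)$.
\end{proof}

\end{document}
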